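# A one-potential proof of the evaluation complexity of a derivative-free quadratic regularization method

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short, self-contained proof of Grapiglia's evaluation complexity theorem for a quadratic regularization method with forward-difference gradients. The algorithm and the hypotheses are unchanged: the objective is a function of $n$ variables with Lipschitz continuous gradient, and the model Hessians are positive semidefinite and uniformly bounded. An iterate with gradient norm at most $\epsilon$ is reached within $\mathcal O(n\epsilon^{-2})$ function evaluations if the objective is bounded below, within $\mathcal O(n\epsilon^{-1})$ if it is convex with a compact initial sublevel set, and within $\mathcal O(n\log(\epsilon^{-1}))$ if it is strongly convex. The proof exhibits a nonnegative potential that drops by at least one at every trial step, accepted or rejected, until such an iterate is found. The three bounds then follow by evaluating one elementary integral.

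**Keywords** Derivative-free optimization · Finite differences · Worst-case complexity · Potential function

## 1 Introduction

When an objective function is the output of a simulation or an experiment, its values may be the only information available, and each of them may be costly. Derivative-Free Optimization (DFO) methods are designed for this setting [3, 10], and their efficiency is measured by the number of values they request. In [6], Grapiglia introduced a quadratic regularization method in which one parameter controls both the step length and the finite-difference stepsize. His main result [6, Theorem 4] concerns functions $f:\mathbb R^n\to\mathbb R$ with Lipschitz continuous gradient, and assumes uniformly bounded model Hessians. It bounds the number of evaluations needed to reach $\|\nabla f(x_k)\|\le\epsilon$ by $\mathcal O(n\epsilon^{-2})$ when $f$ is bounded below, by $\mathcal O(n\epsilon^{-1})$ when $f$ is convex with a compact initial sublevel set, and by $\mathcal O(n\log(\epsilon^{-1}))$ when $f$ is strongly convex.[^1]

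The proof in [6], which appears to be the only one available, passes through five lemmas and three iteration complexity theorems. Each problem class has its own argument. In the convex case, a recursion for the functional residual is solved first. The resulting rate is then converted into a gradient bound by splitting the run into two halves, following Nesterov [12]. A further lemma converts iterations into evaluations.

In this note, the same theorem is derived from one lemma and one potential function. Suppose that $\|\nabla f(x)\|\ge\varphi(f(x)-f_{low})$, where $f_{low}$ is a lower bound on $f$ and $\varphi\ge0$ is nondecreasing. For suitable constants $\sigma_{\max}$ and $C$, the potential is

$$
V(x,\sigma)=\log_2\frac{\sigma_{\max}}{\sigma}+4C\int_0^{f(x)-f_{low}}\frac{dt}{\epsilon^2+\varphi(t)^2},
\tag{1}
$$

where $\sigma$ is the regularization parameter. A rejected trial lowers the first term by one. An accepted trial raises the first term by at most one and lowers the second by at least two. Thus, the initial value of $V$ bounds the number of trials. The term $\epsilon^2$ builds the gradient tolerance into the integral, so that no residual rate has to be computed and the run does not have to be split. The three problem classes differ only in the choice of $\varphi$.

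The ingredients have well-known precedents. The estimates in Lemma 1 below are a condensed form of those in [6, Lemmas 1, 2 and 4], and the logarithmic count of rejections is standard [6, 13]. Bounding a running time by the integral of the reciprocal progress is an idea of Karp, Upfal and Wigderson [7], also known as the variable drift theorem (see [11]). It is related to the use of desingularizing functions in Kurdyka–Łojasiewicz analysis [2]. Potentials that involve both the objective value and a stepsize parameter appear in [4]. For the treatment of convexity and strong convexity through lower bounds on the gradient norm, see [1, 13, 14]. The contribution here is the combination (1) and the shorter proof that it yields. No result from these works is invoked in the proofs.

[^1]: Konečný and Richtárik [8] gave a simple analysis of direct search for these three classes, with bounds quadratic in $n$. Bounds linear in $n$ have since been obtained for other finite-difference methods, including a trust-region method [5], whose convex and Polyak–Łojasiewicz bounds concern the functional residual, and a proximal gradient method for nonconvex problems [9].

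### 1.1 Contents

Section 2 analyzes a single trial step. Section 3 recalls the method and proves the complexity bounds. As the algorithm is exactly that of [6], the reader is referred there for numerical results.

### 1.2 Notation

Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\|\cdot\|$ is the associated vector or operator norm, and $e_1,\dots,e_n$ are the coordinate vectors. The natural logarithm is written $\log$. Given a starting point $x_0$, let $\mathcal L_f(x_0)=\{x: f(x)\le f(x_0)\}$. The $\mathcal O$-notation refers to $\epsilon\downarrow0$.

## 2 Problem formulation and an auxiliary result

Consider the minimization over $\mathbb R^n$ of a differentiable function $f$, with the following assumptions.

**A1** There is $L>0$ such that $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ for all $x,y\in\mathbb R^n$.

**A2** $f$ is bounded below by a number $f_{low}$.

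Integrating $\nabla f$ along the segment from $x$ to $x+s$ shows that A1 implies

$$
|f(x+s)-f(x)-\langle\nabla f(x),s\rangle|\le\frac L2\|s\|^2,\qquad \forall x,s\in\mathbb R^n.
\tag{2}
$$

Fix $\epsilon>0$ and $\theta\in[0,1)$. A *trial* at a point $x$, with a parameter $\sigma>0$ and a symmetric positive semidefinite matrix $B$, proceeds as follows. First, $g\in\mathbb R^n$ is computed by

$$
g_j=\frac{f(x+he_j)-f(x)}{h},\quad j=1,\dots,n,\qquad\text{where}\quad h=\frac{2\epsilon}{5\sigma\sqrt n}.
\tag{3}
$$

The trial is *rejected* at once unless

$$
\|g\|\ge\frac{4\epsilon}{5}.
\tag{4}
$$

If (4) holds, any step $s$ is computed such that

$$
\langle g,s\rangle+\frac12\langle Bs,s\rangle+\frac\sigma2\|s\|^2\le0
\qquad\text{and}\qquad
\|g+(B+\sigma I)s\|\le\theta\sigma\|s\|.
\tag{5}
$$

Such a step always exists, for example $s=-(B+\sigma I)^{-1}g$. The trial is then *accepted* if

$$
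f(x)-f(x+s)\ge\frac{(1-\theta)\sigma}{8}\|s\|^2,
\tag{6}
$$

and rejected otherwise. Given $f(x)$, a trial costs at most $n+1$ evaluations of $f$.

The next lemma contains all that is needed about trials.

**Lemma 1** *Suppose that A1 holds, and consider a trial at $x$ with parameter $\sigma$ and $\|B\|\le M$.*

*(a) If $\|\nabla f(x)\|>\epsilon$ and $\sigma\ge\max\{4L,M\}$, then the trial is accepted.*

*(b) If the trial is accepted, then*

$$
\|\nabla f(x)\|^2\le\frac{(2+M/\sigma)^2\,(16\sigma+L^2/\sigma)}{1-\theta}\,\bigl[f(x)-f(x+s)\bigr].
$$

*Proof* By (2), each entry of $\nabla f(x)-g$ is at most $Lh/2$ in absolute value, so $\|\nabla f(x)-g\|\le L\epsilon/(5\sigma)$. Hence, whenever (4) holds,

$$
\|\nabla f(x)-g\|\le\frac{L}{4\sigma}\|g\|
\qquad\text{and}\qquad
\|g\|\le(2\sigma+M)\|s\|,
\tag{7}
$$

where the second bound follows from the second condition in (5) and the triangle inequality.

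(a) Since $\sigma\ge4L$, one has $\|g\|>\epsilon-\epsilon/20$, so (4) holds. Since $\sigma\ge M$, (7) gives $\|\nabla f(x)-g\|\le\frac{3L}{4}\|s\|$. Moreover, $-\langle g,s\rangle\ge\frac\sigma2\|s\|^2$ by the first condition in (5), because $B$ is positive semidefinite. Therefore, by (2),

$$
f(x)-f(x+s)\ge-\langle g,s\rangle-\|\nabla f(x)-g\|\|s\|-\frac L2\|s\|^2
\ge\Bigl(\frac\sigma2-\frac{5L}{4}\Bigr)\|s\|^2\ge\frac{3\sigma}{16}\|s\|^2,
$$

which implies (6).

(b) By (7),

$$
\|\nabla f(x)\|\le\Bigl(1+\frac{L}{4\sigma}\Bigr)\|g\|\le\Bigl(2+\frac M\sigma\Bigr)\Bigl(\sigma+\frac L4\Bigr)\|s\|.
$$

Square this, use $(\sigma+L/4)^2\le2\sigma^2+L^2/8=(16\sigma+L^2/\sigma)\,\sigma/8$, and apply (6). □

## 3 The quadratic regularization method and its complexity

The method is a sequence of trials. The parameter is doubled after a rejection and halved, subject to a floor, after an acceptance.

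**Algorithm 1.** Derivative-Free Quadratic Regularization Method [6]

**Step 0.** Choose $x_0\in\mathbb R^n$, $\sigma_0\ge\sigma_{\min}>0$, $\epsilon>0$, $\theta\in[0,1)$ and a symmetric positive semidefinite matrix $B_0$. Set $\sigma:=\sigma_0$ and $k:=0$.

**Step 1.** Perform a trial at $x_k$ with parameter $\sigma$ and matrix $B_k$. If it is rejected, set $\sigma:=2\sigma$ and repeat Step 1.

**Step 2.** With $s$ the accepted step, set $x_{k+1}=x_k+s$ and $\sigma:=\max\{\sigma/2,\sigma_{\min}\}$. Select a symmetric positive semidefinite matrix $B_{k+1}$, increase $k$ by one, and return to Step 1.

**Remark 1** This is Algorithm 1 of [6] with the inner counter $i$ suppressed. In the notation used there, $\sigma=2^i\sigma_k$ and $x_k+s=x_{k,i}^+$. Conditions (4), (5) and (6) are, respectively, (19), (21) and (22) of [6].

As in [6], the matrices are subject to one further assumption.

**A3** $\|B_k\|\le M$ for all $k$, for some constant $M\ge0$.

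Let $T(\epsilon)$ be the smallest $k$ with $\|\nabla f(x_k)\|\le\epsilon$. Let $FE(\epsilon)$ be the number of evaluations of $f$ made by the algorithm in iterations $0,\dots,T(\epsilon)-1$, including $f(x_0)$. Define

$$
\sigma_{\max}=\max\{\sigma_0,8L,2M\},\qquad
C=\frac{(2+M/\sigma_{\min})^2\,(16\sigma_{\max}+L^2/\sigma_{\min})}{1-\theta}.
\tag{8}
$$

Neither constant involves $n$ or $\epsilon$. The following theorem counts the trials for all problem classes at once.

**Theorem 1** *Suppose that A1–A3 hold. Let $\varphi:[0,\infty)\to[0,\infty)$ be a nondecreasing function such that*

$$
\|\nabla f(x)\|\ge\varphi\bigl(f(x)-f_{low}\bigr),\qquad\forall x\in\mathcal L_f(x_0),
\tag{9}
$$

*and let $V$ be defined by (1) and (8). Then Algorithm 1 reaches an iterate with gradient norm at most $\epsilon$ after at most $V(x_0,\sigma_0)$ trials. Consequently,*

$$
T(\epsilon)\le V(x_0,\sigma_0)\qquad\text{and}\qquad FE(\epsilon)\le1+(n+1)V(x_0,\sigma_0).
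$$

*Proof* The set $\Omega=\mathcal L_f(x_0)\times[\sigma_{\min},\sigma_{\max}]$ contains $(x_0,\sigma_0)$, and $V$ is finite and nonnegative on it. It therefore suffices to show that a trial starting from $(x,\sigma)\in\Omega$ with $\|\nabla f(x)\|>\epsilon$ leads to a pair in $\Omega$ and lowers $V$ by at least one.

If the trial is rejected, then $\sigma<\max\{4L,M\}\le\sigma_{\max}/2$ by Lemma 1(a). The new pair $(x,2\sigma)$ thus lies in $\Omega$, and $V$ drops by exactly one.

If the trial is accepted, then $f$ does not increase, and the new parameter is at least $\max\{\sigma/2,\sigma_{\min}\}$ and at most $\sigma$. Thus, the new pair lies in $\Omega$, and the logarithm in (1) rises by at most one. The integral in (1) loses the interval

$$
[\,f(x+s)-f_{low},\ f(x)-f_{low}\,],
$$

whose length is at least $\|\nabla f(x)\|^2/C$ by Lemma 1(b) and (8). On this interval, (9), the monotonicity of $\varphi$ and $\epsilon<\|\nabla f(x)\|$ give $\epsilon^2+\varphi(t)^2\le2\|\nabla f(x)\|^2$. Hence, the second term in (1) drops by at least

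$$
4C\cdot\frac{\|\nabla f(x)\|^2}{C}\cdot\frac{1}{2\|\nabla f(x)\|^2}=2,
$$

and $V$ drops by at least one.

The last two bounds follow because each iteration contains at least one trial, and each trial costs at most $n+1$ new evaluations. □

The convex and strongly convex cases of [6] are specified by the assumptions below.

**A4** $f$ is convex and $\mathcal L_f(x_0)$ is compact.

**A5** $f$ is $\mu$-strongly convex for some $\mu>0$, that is,[^2]

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2,\qquad\forall x,y\in\mathbb R^n.
$$

Under A4, $f$ has a minimizer $x^*$, and there is $D>0$ with $\|x-x^*\|\le D$ on $\mathcal L_f(x_0)$. Under A4 or A5, take $f_{low}=\inf f$. In all cases, put $\Delta_0=f(x_0)-f_{low}$. The main result, which is Theorem 4 of [6] with explicit constants, now reduces to choosing $\varphi$.

[^2]: In [6], strong convexity is stated as $f(\alpha y+(1-\alpha)x)\le\alpha f(y)+(1-\alpha)f(x)-\alpha(1-\alpha)\frac{\mu}{2}\|y-x\|^2$ for $\alpha\in[0,1]$. Subtracting $f(x)$, dividing by $\alpha$ and letting $\alpha\downarrow0$ gives the form used here.

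**Theorem 2** *Suppose that A1 and A3 hold, together with one of A2, A4 and A5. Then $T(\epsilon)\le N(\epsilon)$ and $FE(\epsilon)\le1+(n+1)N(\epsilon)$, where*

$$
N(\epsilon)=\log_2\frac{\sigma_{\max}}{\sigma_0}+
\begin{cases}
4C\Delta_0\,\epsilon^{-2}, & \text{under A2},\\[1mm]
2\pi CD\,\epsilon^{-1}, & \text{under A4},\\[1mm]
\dfrac{2C}{\mu}\log\bigl(1+2\mu\Delta_0\,\epsilon^{-2}\bigr), & \text{under A5}.
\end{cases}
$$

*In particular, $FE(\epsilon)$ is $\mathcal O(n\epsilon^{-2})$, $\mathcal O(n\epsilon^{-1})$ and $\mathcal O(n\log(\epsilon^{-1}))$, respectively.*

*Proof* By Theorem 1, it is enough to verify (9) and to bound $J=\int_0^{\Delta_0}\bigl(\epsilon^2+\varphi(t)^2\bigr)^{-1}dt$.

Under A2, take $\varphi=0$. Then $J=\Delta_0\epsilon^{-2}$.

Under A4, every $x\in\mathcal L_f(x_0)$ satisfies $f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle\le D\|\nabla f(x)\|$. So (9) holds with $\varphi(t)=t/D$, and

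$$
J\le\int_0^\infty\frac{dt}{\epsilon^2+t^2/D^2}=\frac{\pi D}{2\epsilon}.
$$

Under A5, minimizing the right-hand side of the defining inequality over $y$ gives $\inf f\ge f(x)-\|\nabla f(x)\|^2/(2\mu)$. So $f_{low}$ is finite, (9) holds with $\varphi(t)=\sqrt{2\mu t}$, and

$$
J=\int_0^{\Delta_0}\frac{dt}{\epsilon^2+2\mu t}=\frac1{2\mu}\log\Bigl(1+\frac{2\mu\Delta_0}{\epsilon^2}\Bigr).
$$

Substitution in $V(x_0,\sigma_0)=\log_2(\sigma_{\max}/\sigma_0)+4CJ$ completes the proof. □

**Remark 2** The shorter argument does not worsen the dependence on the parameters. The role of $C$ is played in [6] by

$$
C_f=\frac{81\,[2(\theta+1)+M/\sigma_{\min}]^2}{32(1-\theta)}\max\Bigl\{\hat\sigma,\frac{L^2}{\sigma_{\min}}\Bigr\},
\qquad
\hat\sigma=2\max\Bigl\{\sigma_0,\frac{2L+3M}{1-\theta}\Bigr\}.
$$

Since $\sigma_{\max}\le2\hat\sigma$, it follows from (8) that $C\le\frac{33\cdot32}{81}\,C_f<14\,C_f$.

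**Remark 3** Convexity enters only through (9). For instance, under A1 and A3, the logarithmic bound remains valid for any function that is bounded below and satisfies the Polyak–Łojasiewicz inequality $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$ on $\mathcal L_f(x_0)$ [14].

## 4 Conclusion

The three evaluation complexity bounds of [6] were proved for the same algorithm and under the same assumptions: A1 and A3, together with A2, A4 or A5. Apart from one lemma about a single trial, the proof only requires checking that the potential (1) drops by at least one per trial until the gradient tolerance is met. That check simultaneously keeps the regularization parameter bounded, shows that each inner loop before iteration $T(\epsilon)$ terminates, and counts the function evaluations. The nonconvex, convex and strongly convex bounds correspond to $\varphi(t)=0$, $\varphi(t)=t/D$ and $\varphi(t)=\sqrt{2\mu t}$.
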